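\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\Sp}{\operatorname{sp}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\be}{\bm{\eta}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bj}{\bm{j}}
\newcommand{\bk}{\bm{k}}
\newcommand{\zero}{\bm{0}}
\newtheorem*{thm}{Theorem}
\newtheorem{propn}{Proposition}
\newtheorem*{cor}{Corollary}

\begin{document}

\title{\bf A Short Proof of the Essential Properties of Type III* Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
LaMotte (2024) determined what Type III* sums of squares test. A shorter
proof is given here by way of an explicit formula. Let $Z$ be the model
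matrix, adjusted for the terms that do not contain a designated effect. The
Type III* estimable functions are spanned by that effect's columns of the
orthogonal projection onto the row space of $Z$. In dummy-variable models
for crossed factors these columns are, up to a constant, projections of
coefficient vectors of the target ANOVA effect. In such models, therefore,
the sum of squares tests the estimable part of the target, and it tests
exactly the target when all of it is estimable. The formula also shows that
the degrees of freedom are those of Type II, that the hypothesis depends on
cell sample sizes only through the pattern of empty cells, and that, in a
model that is the direct sum of its covariate parts, the hypothesis in one
part does not depend on the others.
\end{abstract}

\section{Introduction}

In a balanced factorial experiment, each effect in the analysis of variance
(ANOVA) of \citet{Fisher1925} corresponds to a definite set of contrasts
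among the cell means. With unequal cell sample sizes several sums of squares
(SSs) compete for the same line of the table, among them the weighted squares
of means of \citet{Yates1934}. The Type III method of SAS
\citep{Goodnight1976,SAS1978} became the usual choice. It was specified as a
recipe, and for decades its relation to the classical effects was known
mainly from examples.

\citet{LaMotte2017,LaMotte2020} turned the recipe into a difference of two
projection matrices. The first of these papers relates the resulting SS to
ANOVA effects for any number of factors, and the second works out the
two-factor case. \citet{LaMotte2024} gives the account followed here. It
calls the construction Type III*, because its results can differ from those
of SAS in some nested models. Its main result can be stated as follows; the
terms are defined in the sections where the parts are proved.

\begin{thm}[\citealp{LaMotte2024}]\leavevmode
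\begin{enumerate}
\item[(a)] In any linear model with $X=(X_0,X_1,X_2)$, the Type III* SS tests
exclusively $X_{1|0}\bb_1=\zero$ in the reparameterized model $X_*\bb_*$.
Its degrees of freedom are those of Type II.
\item[(b)] In any dummy-variable model for crossed factors, with or without
empty cells, it tests the estimable part of the target ANOVA effect $H_*\be$.
If the target is estimable, it tests the target exclusively.
\item[(c)] In such a model, what it tests depends on the cell sample sizes
only through the pattern of empty cells.
\item[(d)] If a model is the direct sum of its covariate parts, what it tests
in one part does not depend on the other parts. It depends on the sample
sizes and covariate values only through the set of cells in which that
part's covariate takes a non-zero value.
\end{enumerate}
\end{thm}

LaMotte's proof comprises five propositions. It works in the coordinates
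$\bb_*$, which are constructed anew for each effect and each design, and it
starts from a direct-sum decomposition that is stated there without proof.
The aim of this paper is to prove the whole theorem, including that
decomposition, from two identities in the original coordinates $\bb$. The
first (Proposition~\ref{formula}) exhibits the Type III* functions as a block
of columns of one projection matrix. The second (Proposition~\ref{anova})
says that this projection carries the target effect onto those columns.

To my knowledge the two identities are new, but several ingredients are not.
The subspaces in (\ref{spaces}) are those from which
\citet{LaMotte2017,LaMotte2020} derived the SS. The eigenvalue relation
(\ref{eigen}) is the calculation inside Proposition~3 of
\citet{LaMotte2017,LaMotte2024}. The idea that (c) should follow from
invariance of the set of all estimable functions is in \citet{SAS2015} and
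\citet[Section~5]{LaMotte2017}. All that is needed from these sources is
proved again below.

For a matrix $A$, the symbols $A'$, $\Sp(A)$, $\Pj_A$ and $A^+$ stand for its
transpose, its column space, the orthogonal projection onto that space, and
its Moore--Penrose inverse. Of the last, only $A^+A=\Pj_{A'}$ is used. In a
model with mean vector $\bm{\mu}=X\bb$, a function $\bg'\bb$ is identified
with its coefficient vector $\bg$, and it is \emph{estimable} if
$\bg\in\Sp(X')$. The \emph{estimable part} of $L'\bb$ is
$\Sp(L)\cap\Sp(X')$. An SS $\bm{y}'P\bm{y}$, with $P$ an orthogonal
projection, has $\rank P$ degrees of freedom (df), and its non-centrality
parameter vanishes exactly when $PX\bb=\zero$. It \emph{tests} $L'\bb$ if
$\Sp(L)\subset\Sp(X'P)$, and does so \emph{exclusively} if
$\Sp(L)=\Sp(X'P)$.

\section{What the Type III* SS Tests in Any Linear Model}

Let $X=(X_0,X_1,X_2)$ be any matrix with its columns in three blocks, of which
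$X_0$ or $X_2$ may be absent. Partition $\bb$ and coefficient vectors $\bg$
in the same way. In applications $X_1$ belongs to the designated effect,
$X_2$ to the other effects that contain it, and $X_0$ to the rest. Choose $N$
with $\Sp(N)=\Sp(X)\cap\Sp(X_0,X_1)^\perp$, and put
\[
X_{2*}=X_2X_2'N,\qquad X_*=(X_0,X_1,X_{2*}),\qquad
P_3=\Pj_{X_*}-\Pj_{(X_0,X_{2*})}.
\]
The Type III* SS is $SS_3=\bm{y}'P_3\bm{y}$, and the members of $\Sp(X'P_3)$
are the Type III* functions of $\bb$. The Type II SS is
$\bm{y}'\Pj_{X_{1|0}}\bm{y}$, where $X_{1|0}=(\id-\Pj_{X_0})X_1$.

Now adjust all of $X$ for $X_0$, and define
\[
Z=(\id-\Pj_{X_0})X,\qquad \Pi=\Pj_{Z'}=Z^+Z,\qquad G=Z^+X_{1|0}.
\]
Thus $G$ is the middle block of columns of $\Pi$, and $G'\bb$ is the middle
block of $\Pi\bb$.

\begin{propn}\label{formula}
$\Sp(X_*)=\Sp(X)$, and $\Sp(X'P_3)=\Sp(G)$.
\end{propn}

\begin{proof}
Let $W=X'N$. Since $X_0'N$ and $X_1'N$ vanish, $X_{2*}=XW$. Each estimable
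vector is $X'\bm{u}$ for some $\bm{u}\in\Sp(X)$, and its blocks are
$X_i'\bm{u}$. Hence
\begin{equation}\label{spaces}
\Sp(Z')=\{\bg\in\Sp(X'):\bg_0=\zero\},\qquad
\Sp(W)=\{\bg\in\Sp(Z'):\bg_1=\zero\}.
\end{equation}
If $X_*'\bm{u}=\zero$, then $X'\bm{u}$ lies in $\Sp(W)$ by (\ref{spaces}),
and it is orthogonal to $\Sp(W)$ because $W'X'\bm{u}=X_{2*}'\bm{u}$. So
$X'\bm{u}=\zero$. As $\Sp(X_*)\subset\Sp(X)$, these two spaces are equal.
Consequently
\begin{align*}
P_3X\bb=\zero
&\iff X\bb\in\Sp(X_0,XW)\\
&\iff Z\bb=Z\bg\ \text{ for some }\bg\in\Sp(W)\\
&\iff \Pi\bb\in\Sp(W)\\
&\iff G'\bb=\zero.
\end{align*}
The third step holds because $\Pi\bb$ is the only $\bg\in\Sp(Z')$ with
$Z\bg=Z\bb$, and the fourth is (\ref{spaces}). Take orthogonal complements.
\end{proof}

In words, $\Pi\bb$ is the shortest parameter vector that reproduces
$\bm{\mu}$ up to a member of $\Sp(X_0)$, and the Type III* hypothesis says
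that its middle block is zero. Part (a) of the theorem comes from reading off
the middle rows of $G$.

\begin{cor}
$\Sp(X_*'P_3)=\Sp[(0,X_{1|0},0)']$ and $\rank P_3=\rank X_{1|0}$. Also,
$\Sp(X)$ is the direct sum of $\Sp(X_0,X_1)$ and $\Sp(X_{2*})$.
\end{cor}

\begin{proof}
The matrices $G=Z^+X_{1|0}$ and $X_{1|0}=ZG$ have the same row space. Since
$\Pi=\Pi'\Pi$, the middle block of rows of $G$ is $G'G$. So
$\Sp(X_1'P_3)=\Sp(G'G)=\Sp(X_{1|0}')$, while $X_0'P_3$ and $X_{2*}'P_3$
vanish by definition. Because $X'$ is one-to-one on $\Sp(X)$,
$\rank P_3=\rank X'P_3=\rank G=\rank X_{1|0}$. The sum is direct because
$\rank X_{2*}\le\rank N=\rank X-\rank(X_0,X_1)$.
\end{proof}

\section{Dummy Variables and ANOVA Effects}

Let $f$ crossed factors have $a_1,\dots,a_f$ levels, and list the cell means
lexicographically in $\be$. Then $\bm{\mu}=\K\be$, where each row of $\K$ is
the indicator of the cell of one observation. An empty cell gives a zero
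column.

An effect is named by a binary $f$-tuple $\bj$. It \emph{contains} $\bk$,
written $\bj\succeq\bk$, if $j_i\ge k_i$ for all $i$. With
$U_a=\bm{1}_a\bm{1}_a'/a$ and $S_a=\id_a-U_a$, let
\[
E_{\bj}=\bigotimes_{i=1}^f
\begin{cases}\bm{1}_{a_i},&j_i=0,\\ \id_{a_i},&j_i=1,\end{cases}
\qquad
H_{\bj}=\bigotimes_{i=1}^f
\begin{cases}U_{a_i},&j_i=0,\\ S_{a_i},&j_i=1.\end{cases}
\]
Since $U_a$ and $S_a$ are complementary orthogonal projections, the $H_{\bj}$
are orthogonal projections onto mutually orthogonal subspaces. The
\emph{ANOVA effect} named $\bj$ is $H_{\bj}\be$. Any set $\J$ of tuples
defines a \emph{dummy-variable (DV) model} $\be=E_{\J}\bb$, where $E_{\J}$
concatenates the $E_{\bj}$, $\bj\in\J$. Let $\bar{\J}$ be the set of tuples
contained in some member of $\J$. It is not assumed that $\J=\bar{\J}$.

Substituting $\bm{1}_a\bm{1}_a'=aU_a$ and $\id_a=U_a+S_a$ and expanding gives
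$E_{\bj}E_{\bj}'=m_{\bj}\sum_{\bk\preceq\bj}H_{\bk}$, where
$m_{\bj}=\prod_{i:j_i=0}a_i$. Summing over $\J$,
\begin{equation}\label{spectral}
E_{\J}E_{\J}'=\sum_{\bk\in\bar{\J}}\lambda_{\bk}H_{\bk},\qquad
\lambda_{\bk}=\sum_{\bj\in\J,\ \bj\succeq\bk}m_{\bj}>0.
\end{equation}
In particular, $\Pj_{E_{\J}}=\sum_{\bk\in\bar{\J}}H_{\bk}$ for every set $\J$.

\section{What the Type III* SS Tests in DV Models}

Designate $\bj_*\in\J$. Let $\J_1=\{\bj_*\}$, let $\J_2$ hold the other
members of $\J$ that contain $\bj_*$, and let $\J_0$ hold the rest. Write
$E=E_{\J}=(E_0,E_1,E_2)$ accordingly, and let $X=\K E$. With
$\J_*=\bar{\J}_1\setminus\bar{\J}_0$, the \emph{target effect} is $H_*\be$,
where
\[
H_*=\sum_{\bk\in\J_*}H_{\bk}=\Pj_{(E_0,E_1)}-\Pj_{E_0}=\Pj_{E_{1|0}},
\qquad E_{1|0}=(\id-\Pj_{E_0})E_1.
\]
If $\J=\bar{\J}$, then $H_*=H_{\bj_*}$. The linear functions of
$H_*\be=H_*E\bb$ form the space $\Sp(E'H_*)=\Sp(T)$, where $T=E'E_{1|0}$.

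For $\bk\in\J_*$, the members of $\J$ that contain $\bk$ are exactly those in
$\J_1\cup\J_2$. So $\lambda_{\bk}$ has one value $\lambda>0$ throughout
$\J_*$, and (\ref{spectral}) gives
\begin{equation}\label{eigen}
EE'H_*=\lambda H_*.
\end{equation}
Part (b) of the theorem is contained in the next proposition.

\begin{propn}\label{anova}
In a DV model, $\Pi T=\lambda G$. Hence $SS_3$ tests the estimable part of
$H_*\be$, and it tests $H_*\be$ exclusively if $H_*\be$ is estimable.
\end{propn}

\begin{proof}
The columns of $\K E_1-\K E_{1|0}$ lie in $\Sp(X_0)$. With (\ref{eigen}),
this gives
\[
ZT=(\id-\Pj_{X_0})\K EE'E_{1|0}
=\lambda(\id-\Pj_{X_0})\K E_{1|0}=\lambda X_{1|0}.
\]
Multiply by $Z^+$ to get $\Pi T=\lambda G$. Every $\bg\in\Sp(T)$ has
$\bg_0=\zero$, since $E_0'E_{1|0}=0$. If such a $\bg$ is estimable, it lies in
$\Sp(Z')$ by (\ref{spaces}), and so $\bg=\Pi\bg\in\Sp(G)$. If all of them
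are estimable, then $T=\Pi T=\lambda G$.
\end{proof}

No property of $\K$ was used. The proof is also unchanged if arbitrary
further columns are placed in $X_0$ and matching rows of zeros in $T$. Thus
(b) holds in the presence of covariates too.

\citet{LaMotte2024} phrases (b) in the coordinates
$\be=(E_0,E_1,E_{2*})\bb_*$, where $E_{2*}=E_2E_2'\K'N=EE'\K'N$. That version
follows as well. By (\ref{eigen}), $H_*E_{2*}=\lambda(\K H_*)'N=0$, because
$\Sp(\K H_*)\subset\Sp(X_0,X_1)$. So $H_*\be=E_{1|0}\bb_1$ in those
coordinates. An estimable function $\bm{u}'X_*\bb_*$ of $\bb_1$ alone has
$X_0'\bm{u}=\zero$, so it equals $\bm{u}'X_{1|0}\bb_1$ and is tested, by the
Corollary. Conversely, everything tested is a function of $E_{1|0}\bb_1$,
since $X_{1|0}=(\id-\Pj_{X_0})\K E_{1|0}$. The last two sentences are valid
for any coding matrix $E$.

\section{Further Properties of Type III*}

The matrix $G$ is determined by the null space of $Z$. Both invariance
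properties come from this.

\begin{propn}\label{invariance}
(i) Model matrices that are partitioned alike and have the same null space
have the same $G$.
(ii) If $\Sp(C)\cap\Sp(X)=\{\zero\}$, then adjoining $C$ to $X_0$ only adds
rows of zeros to $G$.
\end{propn}

\begin{proof}
$\id-\Pi$ is the orthogonal projection onto
$\mathcal{N}=\{\bm{b}:X\bm{b}\in\Sp(X_0)\}$. For (i), $\mathcal{N}$ is the sum
of the null space of $X$ and $\{\bm{b}:\bm{b}_1=\zero,\ \bm{b}_2=\zero\}$.
Under the assumption in (ii), $C\bm{v}+X\bm{b}$ lies in $\Sp(C,X_0)$ exactly
when $\bm{b}\in\mathcal{N}$, whatever $\bm{v}$ is. So $\Pi$ becomes
$\Diag(0,\Pi)$.
\end{proof}

Now $\K E\bm{b}=\zero$ says only that $E\bm{b}$ vanishes on the non-empty
cells. So (i) proves part (c) of the theorem.

A model with covariates has mean vector $\sum_{i=0}^c\K_iM_i\bm{\theta}_i$.
Here $\K_i=\Diag(\bm{x}_i)\K$, the vector $\bm{x}_i$ holds the values of
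covariate $i$, $\bm{x}_0$ is a vector of ones, and $M_i$ is a fixed coding
matrix such as $E_{\J}$. The spaces $\Sp(\K_iM_i)$ are the \emph{covariate
parts}. When an effect in part $i$ is designated, all the other parts are
assigned to $X_0$. If the sum of the parts is direct, (ii) shows that deleting
the other parts does not change what is tested. The null space of $\K_iM_i$
consists of the $\bm{b}$ for which $M_i\bm{b}$ vanishes on the cells where
$\bm{x}_i$ takes a non-zero value. So (i) gives the rest of (d), and the
theorem is proved.

\medskip
The formula also settles two points left open in the earlier papers.
\citet[Section~6]{LaMotte2024} observed in examples that the Type III* spaces
of different effects form a direct sum. \citet[Section~5]{LaMotte2017}
suggested that they contain no ANOVA effects outside the target.

\begin{propn}\label{extra}
In a DV model, (i) the sum of the spaces of Type III* functions for the
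effects in $\J$ is direct; and (ii) if $H_*\bm{c}=\zero$ and $\bm{c}'E\bb$ is
a Type III* function for $\bj_*$, then $E'\bm{c}=\zero$.
\end{propn}

\begin{proof}
A Type III* function $\bg=G\bm{b}$ has $\bg_0=\zero$ and $\bg_1=G'G\bm{b}$, so
$\bg_1=\zero$ forces $\bg=\zero$.

(i) Take a Type III* function $\bg^{(\bj)}$ for each $\bj\in\J$, not all zero.
Choose $\bj$ minimal under containment with $\bg^{(\bj)}\ne\zero$. For every
other non-zero $\bg^{(\bk)}$ we have $\bj\not\succeq\bk$, so its block for
effect $\bj$ is zero. That block of $\bg^{(\bj)}$ is not zero, and hence the
sum is not zero.

(ii) Let $\bg=E'\bm{c}$. From $\bg_0=\zero$ and $H_*\bm{c}=\zero$ we get
$\Pj_{(E_0,E_1)}\bm{c}=\Pj_{E_0}\bm{c}+H_*\bm{c}=\zero$. Thus $\bg_1=\zero$,
and so $\bg=\zero$.
\end{proof}

The direct sum in (i) need not contain every estimable function, as the
disconnected design in \citet[Section~6]{LaMotte2024} shows.

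\section{Summary, Examples, and Conclusion}

In every linear model, $SS_3$ tests exclusively $G'\bb=\zero$ with
$G=Z^+X_{1|0}$. Part (a) follows because $G$ has the row space of $X_{1|0}$.
Part (b) follows because $\Pi T=\lambda G$ in DV models and a projection fixes
its range. Parts (c) and (d) follow because $\Pi$ is determined by its null
space.

The first example shows the projection at work. Take the model
$\J=\{00,10,01,11\}$ for a $3\times3$ layout whose empty cells are the three
diagonal ones, and let $\bj_*=10$. For a table $\bm{d}=(d_{ij})$, the vector
$E'\bm{d}$ lists its grand total, row totals, column totals and entries. So
$\Sp(Z')$ consists of the $E'\bm{d}$ for which $\bm{d}$ has zero diagonal and
zero column totals. A target contrast is $t_{ij}=r_i$ with $r_1+r_2+r_3=0$.
Put
\[
c_{ii}=0,\qquad c_{ij}=\tfrac45(2r_i+r_j)\quad(i\ne j).
\]
This table has column totals $0$ and row totals $12r_i/5$. For every
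$\bm{d}$ as above, $E'\bm{t}$ and $E'\bm{c}$ have the same inner product with
$E'\bm{d}$, namely $4\sum_{i,j}r_id_{ij}$. Hence $\Pi E'\bm{t}=E'\bm{c}$, and
the functions $\bm{c}'\be$ are the Type III* functions for the first factor,
whatever the six positive sample sizes are. The choices $\bm{r}=(2,-1,-1)'$
and $(0,1,-1)'$ give multiples of the two A* contrasts in Table~1 of
\citet{LaMotte2024}.

The second example concerns the assumption in (d). \citet{LaMotte2024}
describes it both as a direct sum and as a condition on pairwise
intersections. With three or more parts the pairwise condition is not enough.
Take one factor at two levels with $\J=\{0,1\}$, the first two of four
observations being at level~1. Add $\bm{x}_1=(1,0,0,0)'$ and
$\bm{x}_2=(0,1,0,0)'$, each with a common slope. Any two of the three parts
meet only in $\zero$. But $\bm{x}_1+\bm{x}_2$ is the indicator of level~1, so
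$X_{1|0}=0$ for the factor, and its df fall from 1 to 0.

When empty cells make part of a target non-estimable, Type III* may test other
contrasts in its place. Proposition~\ref{anova} identifies them in DV models.
Each function of the target is replaced by the nearest estimable function
that is free of $\bb_0$, where distance is measured between dummy-variable
coefficient vectors. Whether that substitute is useful is a question for the
particular application.

\end{document}
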